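\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Et}{\mathcal{E}_{\rm turn}}
\newcommand{\Er}{\mathcal{E}_{\rm rand}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\sgn}{sgn}

\title{Limits of Learning from Sign-Flipped Ensemble Teachers\\ Used in Turn or in Random Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We determine, up to constant factors, the smallest excess generalization error of any student in the linear model of Miyoshi and Okada. The $K$ ensemble teachers are independently sign-flipped copies of a Gaussian true teacher, and their accuracy and positive noise level are fixed. The student receives $tN$ examples with Gaussian inputs, and the dimension $N$ tends to infinity first. If the teachers are used in turn, the optimal error falls as $1/t$ to a floor that is exponentially small in $K$. If they are used in a random order unknown to the student, it stays at order $1/K$ from $t\approx K$ to $t\approx K^2$, then falls as $K^2t^{-3/2}$, and rejoins $1/t$ only at $t\approx K^4$. For random order and large $K$ and $t$, we also prove that the linear on-line student, annealed and rescaled, is optimal including the leading constant as long as $t$ is below a constant times $K^2$.

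\medskip
keywords: ensemble teachers, on-line learning, generalization error, Bayes-optimal learning, lower bound

\section{Introduction}
A learning curve describes how the error of a student decreases as examples accumulate. The statistical mechanics of on-line learning calculates this curve for a given rule \cite{Saad}. When the curve levels off, the cause may lie in the rule or in the examples. To decide which, one needs the curve of the best possible student.

Miyoshi and Okada \cite{MO} studied a linear student that learns from $K$ ensemble teachers, each obtained by reversing the signs of some weights of a true teacher. For independently generated teachers and a vanishing learning rate, their solution leaves a squared angle of order $1/K$ between the student and the true teacher. They also observed that their equations do not distinguish teachers used in turn from teachers used randomly. Later studies treated nonlinear perceptrons \cite{Utsumi}, moving teachers \cite{Hirama} and slow switching \cite{Slow}, again for prescribed rules.

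In random order the examples form a mixture of linear regressions. Such mixtures can be learned from moments \cite{CL,YCS}, and their distribution can be learned in polynomial time \cite{Cao}. The span of the components can be estimated from about $K^2N$ examples \cite{Kong}, and a lower bound on this scale is known for a related shared-subspace model \cite{Niu}. For fixed $K$, message passing \cite{Tan} and spectral methods \cite{Kov} have been analyzed exactly, and there are variational formulas over $K\times K$ matrices for multi-index teachers \cite{Aubin}. Our target, however, is the true teacher. It is not a component of the mixture and does not lie in their span. To our knowledge, the dependence of its optimal error on $K$ and on the number of examples has not been determined.

In this paper we determine that dependence up to constant factors, for independent sign flips and positive noise, in the thermodynamic limit. The lower bounds hold for all students, including batch students. The upper bounds are attained by explicit students that use each example once. It turns out that the residual error $1/K$ can be reduced to one exponentially small in $K$, but that the cost depends strongly on the order of the teachers. In random order, no student improves on the annealed linear student to leading order until about $K^2N$ examples have been seen. At that point teachers used in turn allow an error smaller by a factor of order $K$, and the two orders become comparable again only after about $K^4N$ examples.

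\section{Model}
Fix $0<R<1$ and $\sigma>0$; these are $R_B$ and $\sigma_B$ of \cite{MO}. The true teacher $\bm A$ has $N$ independent components $A_i\sim\cN(0,1)$. The ensemble teachers $\bm B_1,\dots,\bm B_K$ have components
\begin{equation}
B_{ki}=s_{ki}A_i,\qquad s_{ki}\in\{-1,1\},\qquad \E s_{ki}=R,
\end{equation}
where the signs are independent of each other and of $\bm A$. This is the case $q=R_B^2$ of \cite{MO}. The mean teacher is $\bar{\bm B}=K^{-1}\sum_k\bm B_k$.

The data $\cD$ consist of $n=\lfloor tN\rfloor$ examples $(\bm x^m,z^m)$, where
\begin{equation}
z^m=\bm B_{k(m)}\cdot\bm x^m+n_B^m,\qquad \bm x^m\sim\cN(0,I/N),\qquad n_B^m\sim\cN(0,\sigma^2),
\end{equation}
and all inputs and noises are independent. The teachers are used \emph{in turn} if $k(m)=\mathrm{mod}(m,K)+1$. They are used in \emph{random order} if the $k(m)$ are independent, uniform, and not shown to the student. A student is any vector $\bm J$ computed from $\cD$, possibly with extra randomness. It may use $R$, $\sigma$, $K$ and the type of order.

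We write $A\in\mathbb R$ and $s\in\{-1,1\}^K$ for the weight and the signs of a single component, and put
\begin{equation}
\bar s=\frac1K\sum_ks_k,\quad \bar B=A\bar s,\quad \nu=(1-R^2)\Bigl(1-\frac1K\Bigr),\quad \Delta=1-R^2+\sigma^2 .
\end{equation}
Thus $\nu=\E(As_k-\bar B)^2$. Positive constants $c,C,K_0$ depend only on $R$ and $\sigma$, unless a subscript shows a further dependence. They may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. The density of $\cN(0,v)$ is $\phi_v$, and $\mmse(X\mid Y)=\E(X-\E[X\mid Y])^2$. The probability that the correct signs fail to form a majority is
\begin{equation}
e_K=\PP(\bar s\le0)\asymp K^{-1/2}(1-R^2)^{K/2},
\end{equation}
where the estimate follows from Stirling's formula.

\section{Theory}
\subsection{Generalization error}
If the test outputs of the true teacher and the student carry noises of variances $\sigma_A^2$ and $\sigma_J^2$, the generalization error of \cite{MO} is
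\begin{equation}
\epsilon_{Jg}=\frac12\Bigl(\frac{\|\bm A-\bm J\|^2}{N}+\sigma_A^2+\sigma_J^2\Bigr).
\end{equation}
We call $\E\|\bm A-\bm J\|^2/N$ the \emph{error}. By symmetry, its minimum over students is $\mmse(A_1\mid\cD)$. Let $\Et$ and $\Er$ denote arbitrary limit points of this minimum as $N\to\infty$ with $t$ and $K$ fixed. Our bounds therefore cover both the lower and the upper limit. We write $\cE$ when either order is allowed.

We begin with three elementary bounds:
\begin{equation}\label{elem}
\cE\ge\frac1{1+t/\sigma^2},\qquad \cE\ge e_K,\qquad
\cE\le\min\Bigl\{1,\ \frac{1-R^2}{R^2K}+\frac{1+\sigma^2}{R^2t}\Bigr\}.
\end{equation}
For the first, reveal all signs, all $k(m)$ and all $A_i$ with $i\ne1$. The posterior variance of $A_1$ becomes $(1+\sum_m(x_1^m)^2/\sigma^2)^{-1}$, and Jensen's inequality applies.

For the second, reveal all $\bm B_k$, so that only the sign of $A_1$ is unknown. If $p$ is the posterior probability that it is positive, the posterior variance is $4p(1-p)A_1^2\ge2\min(p,1-p)A_1^2$. Here $p$ is independent of $|A_1|$, and $\E\min(p,1-p)$ is the error probability of the majority vote, which is at least $e_K/2$.

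For the third, take $\bm J=0$ or $\bm J=(Rt)^{-1}\sum_mz^m\bm x^m$. Given the teachers, the components of the latter have limiting mean $\bar B_i/R$ and limiting variance $(1+\sigma^2)/(R^2t)$.

\subsection{Lower bounds from a single component}
In Sections 3.2--3.4 the order is random and $K\ge2$. Let $\bm1\in\mathbb R^K$ be the all-ones vector, let $V\sim\cN(0,(1-R^2)I+R^2\bm1\bm1^{\top})$, and define
\begin{equation}
p(z\mid V)=\frac1K\sum_k\phi_{\sigma^2}(z-V_k),\qquad
F=\E\int\frac{\nabla_Vp\,(\nabla_Vp)^{\top}}{p}\,dz .
\end{equation}
By symmetry, this Fisher information matrix has the form $F=f_0\Pi+f_1(I-\Pi)$, where $\Pi=\bm1\bm1^{\top}/K$. The following estimates are proved in Appendix A.

\begin{lemma}\label{fisher}
We have $f_1\le C/K^2$, and $Kf_0\to1/\Delta$ as $K\to\infty$.
\end{lemma}

The next step is a cavity argument, made rigorous by Le Cam's method of limit experiments \cite{vdV}.

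\begin{lemma}\label{cavity}
Given $(A,s)$, let $Z\sim\cN(tAFs,\,tF)$. For every square integrable $g$,
\[
\liminf_{N\to\infty}\mmse\bigl(g(A_1,s_{\cdot1})\mid\cD\bigr)\ge\mmse\bigl(g(A,s)\mid Z\bigr).
\]
\end{lemma}

\begin{proof}
Reveal $(A_i,s_{\cdot i})$ for all $i\ge2$, and put $V_k^m=\sum_{i\ge2}B_{ki}x_i^m$ and $\xi^m=\sqrt Nx_1^m$. For almost every revealed sequence, the covariance of $V^m$ converges to that of $V$. By Fatou's lemma it suffices to treat one such sequence.

The unknown parameter is $b=A_1s_{\cdot1}$. Its likelihood ratio against $b=0$ is
\[
L_N(b)=\prod_m\frac{p(z^m\mid V^m+b\,\xi^m/\sqrt N)}{p(z^m\mid V^m)} .
\]
The first three $V$-derivatives of $\log p$ are bounded by polynomials in $|z|+\|V\|$. Under $b=0$, $\xi^m$ is independent of $(z^m,V^m)$. Taylor's formula, the law of large numbers and the central limit theorem then give
\[
\log L_N(b)=b\cdot Z_N-\tfrac t2b^{\top}Fb+o_P(1),
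\]
where $Z_N=N^{-1/2}\sum_m\xi^m\nabla_V\log p(z^m\mid V^m)$ converges in law to $\cN(0,tF)$.

Let $\hat g_N$ be the optimal estimators. Choose a subsequence on which their risk tends to its lower limit and on which $(\hat g_N,Z_N)$ converges in law under $b=0$ to some $(\hat g,Z)$ in $[-\infty,\infty]\times\mathbb R^K$. For each $b$ and each continuous $\ell\ge0$ on $[-\infty,\infty]$,
\[
\liminf\E_b\,\ell(\hat g_N)=\liminf\E_0[\ell(\hat g_N)L_N(b)]
\ge\E\bigl[\ell(\hat g)\,e^{b\cdot Z-tb^{\top}Fb/2}\bigr].
\]
The exponential factor changes the law of $Z$ to $\cN(tFb,tF)$ and preserves the law of $\hat g$ given $Z$. So the right side is the risk of a randomized estimator based on $Z$. Take for $\ell$ the truncated squared error, integrate over $(A,s)$ with Fatou's lemma, and remove the truncation.
\end{proof}

Given $Z$ and also $s$, the posterior variance of $A$ is $(1+ts^{\top}Fs)^{-1}$. By Lemma \ref{fisher}, $s^{\top}Fs=Kf_0\bar s^2+Kf_1(1-\bar s^2)$ tends to $R^2/\Delta$ in probability. Taking $g=A$ and $g=A\bar s$, we obtain, as $K,t\to\infty$,
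\begin{equation}\label{sharp}
\Er\ge(1-o(1))\frac{\Delta}{R^2t},\qquad
\liminf_{N\to\infty}\mmse(\bar B_1\mid\cD)\ge(1-o(1))\frac\Delta t .
\end{equation}

The next lemma is the source of the exponent $3/2$.

\begin{lemma}\label{small}
Let $Y=As+W/\sqrt\gamma$, where $W\sim\cN(0,I_K)$ is independent of $(A,s)$. If $K\ge K_0$ and $\gamma\ge1$, then $\mmse(A\mid Y,\bar B)\ge c/(K\gamma^{3/2})$.
\end{lemma}

\begin{proof}
Put $u=\sqrt\gamma A$. Given $u$, the law of $(\sqrt\gamma Y,\sqrt\gamma\bar B)$ does not depend on $\gamma$. The density of $u$ satisfies $\phi_\gamma\ge\gamma^{-1/2}\phi_1$, and squared errors for $A$ are $\gamma^{-1}$ times those for $u$. It therefore suffices to treat $\gamma=1$.

Let $S=K\bar s$, and let $G$ be the event that
\[
1\le A\le2,\quad \bar s\ge\frac R2,\quad \#\{k:|Y_k|\le4\}\ge\frac K2,\quad
\Bigl|\bar B-\frac1K\sum_kY_k\Bigr|\le\frac1{\sqrt K}.
\]
The first and last conditions are independent, with probabilities above $0.13$ and $0.68$. Given the first, the other two hold with probability tending to one. Hence $\PP(G)\ge1/20$ for $K\ge K_0$.

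Given $Y$, the law of $A$ is a mixture of Gaussians of variance $1/(K+1)$, so its density is at most $\sqrt K$. Given $(A,Y)$, the signs are independent with means $\tanh(\tanh^{-1}R+AY_k)$. On $G$ at least half of them have variance at least $c$. By the Berry--Esseen inequality, each value of $S$ then has conditional probability at most $C/\sqrt K$. Now change variables from $A$ to $\bar B=A\bar s$. On $G$, the density of $(\bar B,S)$ given $Y$, relative to Lebesgue measure times counting measure, is at most $\sqrt K\cdot CK^{-1/2}\cdot2/R$, which is a constant.

Let $\hat A(Y,\bar B)$ be any estimator. Given $Y$, the event $G$ confines $\bar B$ to an interval of length $2/\sqrt K$. Given also $\bar B$, the possible values $A=K\bar B/S$ in $[1,2]$ are at least $1/K$ apart. At most $1+2\varepsilon\sqrt K$ of them lie within $\varepsilon/\sqrt K$ of $\hat A$. Therefore
\[
\PP\bigl(G,\ |A-\hat A|\le\varepsilon/\sqrt K\bigr)\le C(\varepsilon+K^{-1/2}).
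\]
This is at most $1/40$ for a small constant $\varepsilon$ and $K\ge K_0$. Thus $\E(A-\hat A)^2\ge\varepsilon^2/(40K)$.
\end{proof}

Take $\gamma=\max(1,tf_1)$. Then $Z$ can be simulated by adding independent Gaussian noise to $tf_0\bar B\bm1+tf_1(I-\Pi)Y$. Lemmas \ref{fisher}--\ref{small} give
\begin{equation}\label{threehalves}
\Er\ge\frac cK\Bigl(1+\frac t{K^2}\Bigr)^{-3/2}\qquad(K\ge K_0).
\end{equation}

\subsection{Information contained in the mean teacher}
Let $\psi(\bar B)=\E[A\mid\bar B]$. We show that, up to a time of order $K^2$, the examples do not help a student that already knows the mean teacher. Second moment methods were used in a similar way for spiked models in \cite{Banks}. Here we condition on $\bar{\bm B}$, which cancels the first-order term.

\begin{lemma}\label{second}
If $t\le\sigma^4K^2/100$, then $\E[A_1\mid\cD,\bar{\bm B}]-\psi(\bar B_1)\to0$ in $L^2$ as $N\to\infty$.
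\end{lemma}

\begin{proof}
Write $\theta_i=(A_i,s_{\cdot i})$. The law $\pi$ of $\theta$ given $\bar{\bm B}$ is a product over $i$. Put $\bm D_k=\bm B_k-\bar{\bm B}$, and let $\cG$ be the set of $\theta$ such that
\[
\max_k\Bigl|\frac{\|\bm D_k\|^2}N-\nu\Bigr|\le N^{-1/4},\quad
\frac1N\sum_iA_i^4\le4,\quad
\sup_{\|w\|=1}\frac1N\sum_i(w\cdot D_{\cdot i})^4\le16 .
\]
We have $D_{\cdot i}=A_i(I-\Pi)(s_{\cdot i}-R\bm1)$ and $\E(s_k-R)^4\le4/3$, so $\E(w\cdot D_{\cdot i})^4\le9$ for unit $w$. Since $K$ is fixed, $\PP(\cG)\to1$.

\emph{Step 1: the overlap of two likelihoods.}
Given $\bar{\bm B}$, let $\PP_0$ be the law of the data under which each $z-\bar{\bm B}\cdot\bm x$ is $\cN(0,v)$ and independent of $\bm x$, where $v=\nu+\sigma^2$. Let $L_\theta$ be the likelihood ratio of $\theta$ against $\PP_0$. For $\theta,\theta'$ with the same mean teacher, $\E_0L_\theta L_{\theta'}=(K^{-2}\sum_{k,l}I_{kl})^n$, where
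\[
I_{kl}=\E_{\bm x}\int\frac{\phi_{\sigma^2}(r-\bm D_k\cdot\bm x)\,\phi_{\sigma^2}(r-\bm D_l'\cdot\bm x)}{\phi_v(r)}\,dr .
\]
Put $Q_{kl}=\bm D_k\cdot\bm D_l'/N$. If $\bm D_k\cdot\bm x$ and $\bm D_l'\cdot\bm x$ both have variance exactly $\nu$, Mehler's expansion in Hermite polynomials gives
\[
I_{kl}=\sum_{j\ge0}\Bigl(\frac\nu v\Bigr)^j\Bigl(\frac{Q_{kl}}\nu\Bigr)^j
=1+\frac{Q_{kl}}v+\frac{Q_{kl}^2}{v(v-Q_{kl})}
\le1+\frac{Q_{kl}}v+\frac{Q_{kl}^2}{\sigma^4}.
\]
In general $I_{kl}$ is a Gaussian integral determined by the covariance matrix of these two variables. It is finite on an open set of such matrices and continuous there. By compactness, the bound holds up to a uniform $o(1)$ for $\theta,\theta'\in\cG$. Since $\sum_k\bm D_k=0$, the linear terms sum to zero. Hence, with the Frobenius norm,
\begin{equation}\label{LL}
\E_0L_\theta L_{\theta'}\le\exp\bigl(N\|Q\|_F^2/100+o(N)\bigr)\qquad(\theta,\theta'\in\cG).
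\end{equation}

\emph{Step 2: an exponential moment.}
Given $\bar s$, the vector $s$ is a uniform permutation of a fixed vector and is therefore negatively associated \cite{JP}. This implies that the mean of a product of nonnegative functions of distinct coordinates, all increasing or all decreasing, is at most the product of their means. Separate the positive and negative entries of $w\in\mathbb R^K$ by the Cauchy--Schwarz inequality and apply Hoeffding's lemma. This gives
\[
\E\bigl[e^{w\cdot(s-\bar s\bm1)}\mid\bar s\bigr]\le e^{\|w\|^2}.
\]
Let $\Xi$ be a $K\times K$ standard Gaussian matrix. Then
\[
e^{N\|Q\|_F^2/50}=\E_\Xi\exp\Bigl(\frac1{5\sqrt N}\sum_iD_{\cdot i}^{\top}\Xi D'_{\cdot i}\Bigr).
\]
Fix $\theta'\in\cG$ and all $(A_i,\bar s_i)$, with $N^{-1}\sum_iA_i^4\le4$. The mean of this expression over the arrangements of the signs of $\theta$ is at most
\[
\E_\Xi\exp\Bigl(\frac1{25N}\sum_iA_i^2\|\Xi D'_{\cdot i}\|^2\Bigr)
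\le\E_\Xi\, e^{8\|\Xi\|_F^2/25}=(5/3)^{K^2},
\]
where we used the Cauchy--Schwarz inequality for each row of $\Xi$. By (\ref{LL}) and the same inequality, every set $H$ of pairs satisfies
\begin{equation}\label{pairs}
\int_{H\cap(\cG\times\cG)}\E_0L_\theta L_{\theta'}\,d\pi^{\otimes2}\le e^{o(N)}\sqrt{\pi^{\otimes2}(H)},
\end{equation}
uniformly in $\bar{\bm B}$.

\emph{Step 3: the posterior.}
Let $\theta$ be the true parameter and $\theta'$ a fresh sample from the posterior given $(\cD,\bar{\bm B})$. Given $\bar{\bm B}$, the triple $(\theta,\theta',\cD)$ has density $L_\theta L_{\theta'}/\Lambda$ relative to $\pi^{\otimes2}\otimes\PP_0$, where $\Lambda=\int L_\theta\,d\pi$. Since $\Lambda$ is the density of $\cD$, we have $\PP(\Lambda\le e^{-\varepsilon N})\le e^{-\varepsilon N}$.

Let $g$ be bounded with $\E[g(\theta_i)\mid\bar B_i]=0$. For $\delta>0$ let
\[
H=\Bigl\{\Bigl|\frac1N\sum_ig(\theta_i)g(\theta_i')\Bigr|>\delta\Bigr\}.
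\]
Hoeffding's inequality gives $\pi^{\otimes2}(H)\le2e^{-4\varepsilon N}$ for some $\varepsilon=\varepsilon(g,\delta)>0$. By (\ref{pairs}),
\[
\PP(H)\le2\PP(\cG^c)+e^{-\varepsilon N}+e^{\varepsilon N}e^{-2\varepsilon N+o(N)}\to0 .
\]
Consequently
\[
\E\bigl(\E[g(\theta_1)\mid\cD,\bar{\bm B}]\bigr)^2=\E\,\frac1N\sum_ig(\theta_i)g(\theta_i')\to0 .
\]
Finally, $A-\psi(\bar B)$ is an $L^2$ limit of such functions $g$, obtained by truncating $A$ and subtracting its conditional mean.
\end{proof}

For large $K$, the function $\psi$ is nearly linear:
\begin{equation}\label{psi}
\delta_K^2:=\E\bigl(\psi(\bar B)-\bar B/R\bigr)^2=o(1/K).
\end{equation}
To see this, put $X=\sqrt K(\bar s-R)$, so that $\psi(\bar B)-\bar B/R=-\E[AX\mid\bar B]/(R\sqrt K)$. For measurable $f$ with $|f|\le1$, let $h(r)=\E[Af(rA)]$. Then $|h|\le1$, and $h(r)=\int f(b)\,b\,r^{-2}\phi_1(b/r)\,db$ for $r>0$. Differentiating the kernel for $r\ge R/2$ shows that $|h(r)-h(R)|\le C|r-R|$ for all $r$. Thus
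\[
|\E[AXf(\bar B)]|=|\E[X(h(\bar s)-h(R))]|\le C/\sqrt K .
\]
So $\E[AX\mid\bar B]$ tends to zero in $L^1$. It is bounded in $L^4$, which proves (\ref{psi}).

Now let $J_1=\E[A_1\mid\cD]$. By Lemma \ref{second}, $A_1-\psi(\bar B_1)$ and $\psi(\bar B_1)-J_1$ become orthogonal as $N\to\infty$. The first has squared norm $(1-R^2)/(R^2K)-\delta_K^2$. By (\ref{sharp}), the second has limiting norm at least $(1-o(1))\sqrt{\Delta/(R^2t)}-\delta_K$. Since $\delta_K/\sqrt t=o(1/K+1/t)$, we obtain
\begin{equation}\label{plateau}
\Er\ge(1-o(1))\Bigl(\frac{1-R^2}{R^2K}+\frac\Delta{R^2t}\Bigr)
\qquad\Bigl(K,t\to\infty,\ \ t\le\frac{\sigma^4K^2}{100}\Bigr).
\end{equation}

\subsection{Linear student}
Consider the gradient rule of \cite{MO} with a decreasing learning rate and no student noise in the update:
\begin{equation}\label{rule}
\bm J^{m+1}=\bm J^m+\eta\,(z^m-\bm J^m\cdot\bm x^m)\bm x^m,\qquad
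\eta=\frac1{1+m/N},\qquad\bm J^0=0 .
\end{equation}
The quantity $d^m=\E\|\bm J^m-\bar{\bm B}\|^2/N$ obeys the exact recursion
\[
N(d^{m+1}-d^m)=-2\eta d^m+\eta^2\bigl[(1+2/N)(d^m+\nu)+\sigma^2\bigr].
\]
Its limit $d(t)$ therefore solves $\frac{d}{dt}[(1+t)^2d]=d+\nu+\sigma^2$ with $d(0)\le1$. The solution is at most $\max(1,\Delta)$. Integrating with this bound gives $d\le C/(1+t)$, and substituting that bound and integrating again gives $d=(1+o(1))\Delta/t$ as $K,t\to\infty$.

Given the teachers, the mean of $\bm J^n$ is $\bar{\bm B}$ times a factor that tends to $t/(1+t)$. Also $\E[(A-\bar B/R)\bar B]=-(1-R^2)/(RK)$. The limiting error of $\bm J^n/R$ is therefore
\begin{equation}\label{linear}
\frac{1-R^2}{R^2K}\Bigl(1-\frac2{1+t}\Bigr)+\frac{d(t)}{R^2}
=(1+o(1))\Bigl(\frac{1-R^2}{R^2K}+\frac\Delta{R^2t}\Bigr).
\end{equation}

\subsection{A student that separates the teachers}
Our second student first reduces the examples to noisy readings of each component,
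\begin{equation}\label{channel}
Y_k=As_k+\frac{W_k}{\sqrt\gamma}\quad(k=1,\dots,K),\qquad Y_0=A\bar s+\frac{W_0}{\sqrt\Gamma},
\end{equation}
where the $W_k$ are standard Gaussians, independent of each other and of $(A,s)$. We say that the student \emph{obtains $(\gamma,\Gamma)$} if it computes numbers $Y_{ki}$ with the following property. For uniformly random $i$, and up to a relabeling of the teachers, $(A_i,Y_{0i},\dots,Y_{Ki})$ converges in law to $(A,Y_0,\dots,Y_K)$ as $N\to\infty$.

\begin{lemma}\label{read}
(a) If the teachers are used in turn, a student obtains
\[
\gamma=\frac t{2K(1+\sigma^2)},\qquad\Gamma=K\gamma .
\]
(b) In random order, if $0<\varepsilon\le1/5$ and $t\ge C_\varepsilon K^2$, a student obtains
\[
\gamma=\frac{c_\varepsilon t}{K^2},\qquad\Gamma=\frac{(1-4\varepsilon)t}{\Delta+\varepsilon}.
\]
\end{lemma}

\begin{proof}
(a) Let $Y_{ki}$ be the average of $Nzx_i$ over the examples of teacher $k$ in the first half of the data. Let $Y_{0i}$ be its average over the whole second half. Apply the central limit theorem given the teachers.

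(b) Split the data into four blocks of $\lfloor\varepsilon tN\rfloor$ examples and a fifth block containing the rest. The first two blocks are used for the method of moments, as in \cite{CL,YCS,Anand}. Put $\bm\xi=\sqrt N\bm x$, $\bm b_k=\bm B_k/\sqrt N$ and $M=K^{-1}\sum_k\bm b_k\bm b_k^{\top}$. The Gram matrix of the $\bm b_k$ tends to $(1-R^2)I+R^2\bm1\bm1^{\top}$. All teachers have the same norm, so Gaussian integration by parts gives, conditionally on the teachers,
\begin{equation}\label{moments}
\E[\cos z\,(I-\bm\xi\bm\xi^{\top})]=\kappa_NM,\qquad
\E[\sin z\,\mathrm{He}_3(\bm\xi)]=-\frac{\kappa_N}K\sum_k\bm b_k^{\otimes3}.
\end{equation}
Here $\mathrm{He}_3$ is the third Hermite tensor, and $\kappa_N=e^{-(\|\bm A\|^2/N+\sigma^2)/2}$ tends to $\kappa=e^{-(1+\sigma^2)/2}$. The estimates below hold with probability tending to one. If a step is undefined, the student outputs zero.

\emph{Block 1.} Average $\cos z\,(I-\bm\xi\bm\xi^{\top})$. Its quadratic form at a unit vector has bounded subexponential norm. By Bernstein's inequality and a $1/4$-net of the sphere, the average is within $C/\sqrt{\varepsilon t}$ of $\kappa_NM$ in operator norm. For $t\ge C_\varepsilon K^2$ this is at most a quarter of the least nonzero eigenvalue of $\kappa_NM$, which is at least $c/K$. Let $U$ be the span of the top $K$ eigenvectors of the average. By the Davis--Kahan theorem, all principal angles between $U$ and the range of $M$ have sine at most $1/2$. Hence the projections $\bm c_k$ of the $\bm b_k$ on $U$ have Gram matrix at least $\frac12(1-R^2)I$.

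\emph{Block 2.} Since $U$ has fixed dimension, the restrictions of (\ref{moments}) to $U$ give consistent estimates of $\sum_k\bm c_k^{\otimes2}$ and $\sum_k\bm c_k^{\otimes3}$. Whitening by the first makes the $\bm c_k$ orthonormal. They are then the eigenvectors of the second contracted with an independent Gaussian vector. The eigenvalues are distinct almost surely, and the third-order tensor fixes the signs. These operations are continuous, so we obtain $\hat{\bm c}_k=\bm c_k+o_P(1)$ after relabeling. Let $\bm h_1,\dots,\bm h_K\in U$ be the basis dual to the $\hat{\bm c}_k$. Then
\[
\bm h_k\cdot\bm b_l=\delta_{kl}+o_P(1),\qquad\Bigl\|\sum_kw_k\bm h_k\Bigr\|\le C\|w\|\quad(w\in\mathbb R^K).
\]

\emph{Block 3.} Let $Y_{ki}$ be $K\sqrt N/\kappa$ times the average of $\cos z\,(h_{ki}-\xi_i\,\bm\xi\cdot\bm h_k)$. Given the teachers and the earlier blocks, its mean is
\[
\frac{\kappa_N}\kappa\sum_lB_{li}\,\bm b_l\cdot\bm h_k=B_{ki}+o_P(1).
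\]
For every $\bm h$ we have $\E(h_i-\xi_i\,\bm\xi\cdot\bm h)^2\le2\|\bm h\|^2$. The conditional covariance matrix of $(Y_{1i},\dots,Y_{Ki})$ is therefore at most $CK^2I/(\varepsilon t)$. Choose $c_\varepsilon$ so that this is at most $I/(2\gamma)$. The averaged terms have uniformly bounded fourth moments. So the central limit theorem applies, and their sample covariance estimates this matrix consistently. The student adds independent Gaussian noise that raises the estimated covariance to $I/\gamma$.

\emph{Blocks 4 and 5.} Let $\bm P$ be the average of $Nz\bm x$ over block 4. Then $\|\bm P-\bar{\bm B}\|^2/N\to(1+\sigma^2)/(\varepsilon t)$, which is at most $\varepsilon$ if $C_\varepsilon$ is large. Let $Y_{0i}$ be $P_i$ plus the average of $N(z-\bm P\cdot\bm x)x_i$ over block 5. Its conditional mean is $\bar B_i$. Its fluctuation is asymptotically Gaussian, independent of the earlier readings, and has limiting variance
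\[
\frac{\nu+\sigma^2+(1+\sigma^2)/(\varepsilon t)}{(1-4\varepsilon)t}\le\frac1\Gamma .
\]
Adding independent noise raises this variance to $1/\Gamma$.
\end{proof}

It remains to estimate $A=\bar B/\bar s$ from the readings. The student estimates $\bar s$ from the signs of the $Y_k$ and corrects for the expected number of misread signs. Appendix B gives the formula and proves the following bound.

\begin{lemma}\label{decode}
Let $\gamma\ge1$ and $K\gamma\le\Gamma\le K^3\gamma$. There is an explicit function $\hat A(Y_0,\dots,Y_K)$, symmetric in $Y_1,\dots,Y_K$ and continuous almost everywhere, such that
\[
\E\Bigl(\hat A-A-\frac{W_0}{R\sqrt\Gamma}\Bigr)^2\le C\Bigl(\frac1{K\Gamma}+\frac1{K\gamma^{3/2}}+e_K\Bigr).
\]
\end{lemma}

The student applies $\hat A$, clipped at a large constant, to each component. By the continuous mapping theorem, its error converges to that of the clipped estimator in (\ref{channel}). Letting the clipping level grow, we find that
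\begin{equation}\label{upper}
\sqrt{\cE}\le\frac1{R\sqrt\Gamma}+C\Bigl(\frac1{K\Gamma}+\frac1{K\gamma^{3/2}}+e_K\Bigr)^{1/2}
\end{equation}
whenever a student obtains a pair $(\gamma,\Gamma)$ that satisfies the conditions of Lemma \ref{decode}.

\section{Results and Discussion}
We now combine the bounds.

\begin{theorem}\label{main}
In the model of Section 2, for all $K\ge1$ and $t>0$,
\begin{align}
\Et&\asymp\frac1{1+t}+e_K,\\
\Er&\asymp\frac1{1+t}+\frac1K\Bigl(1+\frac t{K^2}\Bigr)^{-3/2}+e_K,
\end{align}
with constants that depend only on $R\in(0,1)$ and $\sigma>0$.
\end{theorem}

\begin{proof}
For $K<K_0$ the claim follows from $e_K\le\cE\le1$. Let $K\ge K_0$. The lower bounds are (\ref{elem}) and (\ref{threehalves}). The upper bound in (\ref{elem}) suffices for $t\le CK$ in turn and for $t\le CK^2$ in random order. For larger $t$, use Lemma \ref{read} with $\varepsilon=1/5$. Then $\gamma\ge1$ and $\Gamma\asymp t$. The ratio $\Gamma/\gamma$ is $K$ or a constant times $K^2$, so (\ref{upper}) applies once $K_0$ is large. The term $1/(K\gamma^{3/2})$ is at most $1/\Gamma$ in turn, and is of order $K^2t^{-3/2}$ in random order.
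\end{proof}

\begin{theorem}\label{exact}
In the model of Section 2, fix $R\in(0,1)$ and $\sigma>0$, and let $K\to\infty$ and $t=t(K)\to\infty$.

(a) If $t\le\sigma^4K^2/100$, then
\[
\Er=(1+o(1))\Bigl(\frac{1-R^2}{R^2K}+\frac{1-R^2+\sigma^2}{R^2t}\Bigr),
\]
and the linear student (\ref{rule}), divided by $R$, attains this error.

(b) If $t/K^4\to\infty$ and $te_K\to0$, then
\[
\Er=(1+o(1))\,\frac{1-R^2+\sigma^2}{R^2t}.
\]
\end{theorem}

\begin{proof}
Part (a) follows from (\ref{plateau}) and (\ref{linear}). In part (b) the lower bound is (\ref{sharp}). For the upper bound, fix $\varepsilon$ in Lemma \ref{read}(b). The three terms in the bracket of (\ref{upper}) are $o(1/t)$, so $\limsup t\,\Er\le(\Delta+\varepsilon)/(R^2(1-4\varepsilon))$. Let $\varepsilon\to0$.
\end{proof}

\begin{table}[htbp]
\centering
\begin{tabular}{lcc}
\hline
Time & Random order & In turn\\
\hline
$1\le t\le K$ & $1/t$ & $1/t$\\
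$K\le t\le K^2$ & $1/K$ & $1/t$\\
$K^2\le t\le K^4$ & $K^2t^{-3/2}$ & $1/t$\\
$K^4\le t\le1/e_K$ & $1/t$ & $1/t$\\
$t\ge1/e_K$ & $e_K$ & $e_K$\\
\hline
\end{tabular}
\caption{Order of the optimal error for large $K$.}\label{tab}
\end{table}

Table \ref{tab} lists the regimes. In the steady state of \cite{MO} with $\eta\to0$ and $q=R^2$, the direction cosine $R_J$ between the student and the true teacher satisfies
\[
1-R_J^2=\frac{1-R^2}{1-R^2+KR^2}.
\]
To leading order, this is the height of the plateau in Theorem \ref{exact}(a). On the plateau, therefore, neither a nonlinear rule nor the reuse of examples helps. At $t=\tau K^2$, the quantity $K\Er$ has the same limit $(1-R^2)/R^2$ for every $0<\tau\le\sigma^4/100$, whereas its limit points are of order $\tau^{-3/2}$ for large $\tau$. Thus the time during which the linear student is optimal is determined up to a constant factor.

The exponents have a simple interpretation. In random order, a component of the mean teacher is measured with variance of order $1/t$. A component of an individual teacher is measured only with variance of order $K^2/t$. To pass from $\bar B_i$ to $A_i=\bar B_i/\bar s_i$, the student must count the reversed signs, and it can read them only where $|A_i|$ exceeds about $K/\sqrt t$. For $t>K^2$, the unreadable components form a fraction of order $K/\sqrt t$. Each of them keeps a squared error of order $A_i^2/K\approx K/t$. The product is $K^2t^{-3/2}$, which meets $1/t$ at $t=K^4$. When the teachers are used in turn, the variance for an individual teacher is of order $K/t$. The signs then become readable just as the error reaches $1/K$, and no plateau appears.

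Some questions remain. We have not located the exact end of the plateau or found the leading constant between $K^2$ and $K^4$. The students of Section 3.5 run in polynomial time and use each example once, but the one for random order stores an $N\times N$ matrix. Noiseless teachers and correlated sign flips are not covered.

\section{Conclusion}
For noisy linear ensemble teachers with independent sign flips, we obtained the optimal learning curve in the thermodynamic limit up to constant factors, for all $K$ and $t$. Teachers used in turn allow the error to fall as $1/t$ down to the failure probability of a majority vote. Random order creates a plateau of height $1/K$, followed by a decay as $K^2t^{-3/2}$ that lasts until $t\approx K^4$. In random order, the annealed and rescaled rule of Miyoshi and Okada is asymptotically optimal among all students up to a time of order $K^2$, and not beyond that order.

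\appendix
\section{Fisher information: proof of Lemma \ref{fisher}}
Write $V_k=Ry+w_k$ with independent $y\sim\cN(0,1)$ and $w_k\sim\cN(0,1-R^2)$, and shift $z$ by $Ry$. Put
\[
a_k=\phi_{\sigma^2}(z-w_k),\qquad r_k=\frac{z-w_k}{\sigma^2},\qquad\mu=\E a_k=\phi_\Delta(z),
\]
and let a bar denote the average over $k$. Then
\[
Kf_0=\bm1^{\top}F\bm1=\E\int\frac{(\overline{ar})^2}{\bar a}\,dz .
\]
For each $z$, the integrand tends almost surely to $(\mu')^2/\mu$. It is at most $\overline{ar^2}$, which tends to $\E a_1r_1^2$. This majorant and its limit both have total integral $1/\sigma^2$. The generalized dominated convergence theorem gives $Kf_0\to\int(\mu')^2/\mu=1/\Delta$.

Next, $K^2F_{11}=\E\int a_1^2r_1^2/\bar a\,dz$. Fix $z$ and consider the event $\sum_{l\ge2}a_l\ge(K-1)\mu/2$, which is independent of $w_1$. On this event $\bar a\ge\mu/4$. By Chebyshev's inequality, its complement has probability at most $4\E a_1^2/((K-1)\mu^2)$, and there we use $\bar a\ge a_1/K$. Hence
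\[
K^2F_{11}\le\int\Bigl(\frac{4\,\E[a_1^2r_1^2]}\mu+\frac{8\,\E[a_1r_1^2]\,\E[a_1^2]}{\mu^2}\Bigr)dz .
\]
Completing squares gives
\[
\E[a_1r_1^2]\le C(1+z^2)\mu,\qquad\E[a_1^2(1+r_1^2)]\le C(1+z^2)\phi_{\Delta-\sigma^2/2}(z).
\]
The ratio $\phi_{\Delta-\sigma^2/2}/\phi_\Delta$ has Gaussian decay, so the integral is finite and independent of $K$. Finally, $(K-1)f_1\le\operatorname{tr}F=KF_{11}$. \qed

\section{Estimation of one component: proof of Lemma \ref{decode}}
Let $T=K^{-1}\sum_{k\ge1}\sgn Y_k$ and $\rho=\hat A-A-W_0/(R\sqrt\Gamma)$.

\medskip\noindent
\emph{Case $\gamma\le K^{10}$.} Put
\[
u=\sqrt\gamma A,\qquad\delta=\sqrt{\gamma/\Gamma}\le K^{-1/2},\qquad
v=\frac{\sqrt\gamma\,Y_0}R=\frac{u\bar s+\delta W_0}R ,
\]
and let $\omega(u)=\operatorname{erf}(u/\sqrt2)$. Then $T=\bar s\,\omega(u)+\zeta$. Given $(u,s)$, the variable $\zeta$ is an average of $K$ independent, bounded, centered terms, and its variance is $(1-\omega(u)^2)/K\le2e^{-u^2/2}/K$. Define
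\begin{equation}
\hat A=\begin{cases}
Y_0\,\omega(v)/T&\text{if }|v|>1\text{ and }|T|\ge R/8,\\
Y_0/R&\text{otherwise.}
\end{cases}
\end{equation}
Let $G$ be the event that $|\bar s-R|\le R/4$, $\delta|W_0|\le R/4$ and $|\zeta|\le R/8$. Its complement has probability at most $Ce^{-cK}$. Since $|\hat A|\le8|Y_0|/R$, we have $\E\rho^4\le C$. Therefore
\[
\E[\rho^2;G^c]\le Ce^{-cK}\le CK^{-16}\le C/(K\gamma^{3/2}).
\]

On $G$ we have $|v-u|\le(|u|+1)/4$. If $|v|\le1$, then $|u|\le5/3$ and $\sqrt\gamma\rho=u(\bar s-R)/R$.

If $|v|>1$, then $|u|\ge3/5$, so $|v-u|\le2|u|/3$ and $|\omega(v)-\omega(u)|\le e^{-u^2/18}|v-u|$. Since $\omega(3/5)>0.45$, we also have $|T|\ge\frac34R\,\omega(3/5)-R/8\ge R/8$. The first line of the definition applies, and
\[
T\sqrt\gamma\,\rho=Rv\bigl(\omega(v)-\omega(u)\bigr)+\delta W_0\,\omega(u)\Bigl(1-\frac{\bar s}R\Bigr)-\Bigl(u+\frac{\delta W_0}R\Bigr)\zeta .
\]
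In both cases, on $G$,
\[
\sqrt\gamma\,|\rho|\le C\Bigl[e^{-u^2/20}\bigl(|\bar s-R|+\delta|W_0|\bigr)+\delta|W_0|\,|\bar s-R|+|u\zeta|\Bigr].
\]
Given $u$, the mean square of the right side is at most $C(e^{-u^2/10}+\delta^2)/K$. The density of $u$ is at most $\gamma^{-1/2}$. Hence $\gamma\,\E[\rho^2;G]\le C(\gamma^{-1/2}+\delta^2)/K$, which is the required bound.

\medskip\noindent
\emph{Case $\gamma>K^{10}$.} Define
\begin{equation}
\hat A=\begin{cases}
Y_0/|T|&\text{if }|T|\ge R/2,\\
\sgn(T)\,K^{-1}\sum_{k\ge1}|Y_k|&\text{otherwise.}
\end{cases}
\end{equation}
Let $W_*=\max_{0\le k\le K}|W_k|$ and $\tilde W=|W_0|+K^{-1}\sum_{k\ge1}|W_k|$. Note that $1/(K^4\gamma)\le1/(K\Gamma)$.

Given the noises, the event $|A|\le W_*/\sqrt\gamma$ has probability at most $W_*/\sqrt\gamma$, and on it $|\rho|\le CW_*/\sqrt\gamma$. Its contribution to $\E\rho^2$ is at most
\[
C\gamma^{-3/2}\E W_*^3\le CK\gamma^{-3/2}\le C/(K^4\gamma).
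\]
Outside this event every sign is read correctly, so $T=\bar s\sgn A$. There are three possibilities.
\begin{itemize}
\item If $\bar s\ge R/2$, then $\rho=W_0(R-\bar s)/(R\bar s\sqrt\Gamma)$. This contributes at most $C/(K\Gamma)$.
\item If $0<\bar s<R/2$, then $|\rho|\le C\tilde W/\sqrt\gamma$. This contributes at most $Ce^{-cK}/\gamma\le C/(K^4\gamma)$.
\item If $\bar s\le0$, then $|\rho|\le C(|A|+\tilde W)$. This contributes at most $Ce_K$.
\end{itemize}
Adding the contributions proves the lemma. \qed

\end{document}
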